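# All Pairs or a Second Look: A Tight Comparison–Regret Trade-off for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

GBOSE attains regret $O(d\sqrt T\log T)$ in semiparametric contextual bandits by comparing all $N^2$ pairs of arms at every time step. We determine what is lost when fewer pairs are compared and the comparisons are planned before the contexts arrive. The learner may apply $M$ arbitrary scoring rules to groups of arms that together cover $P$ pairs, inspect the winning groups, and then act in any way it likes. For $M=T$, long horizons and many arms, we prove that the minimax expected regret is
$$\Theta\Big(d\sqrt{T\,\min\{d,\ \log(N^2/P)\}}\Big),$$
with matching bounds up to absolute constants. In particular, $N^{1.99}$ comparisons can force regret $d^{3/2}\sqrt T$. The loss is caused by the confounder, since without it a single score on individual arms gives $\tilde O(d\sqrt T)$. The loss also disappears if a second score may depend on the winner of the first. The lower bound uses reverse hypercontractivity to hide a good arm from any scoring rule.

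## 1 Introduction

A recommendation service usually chooses from a large catalogue. It therefore scores items separately, or in small groups, and looks closely only at the few that score best. When rewards are linear in the contexts, this design is enough for regret $\tilde O(d\sqrt T)$, because an upper confidence bound is a score on individual arms (Abbasi-Yadkori et al., 2011).

Real rewards also contain a baseline that drifts with the user and the time of day. The semiparametric model represents it by an arbitrary term shared by all arms. Two kinds of algorithms are known for this model. The Thompson sampling method of Kim and Paik (2019) selects an arm by scoring the arms separately and has regret $\tilde O(d^{3/2}\sqrt T)$. BOSE (Krishnamurthy et al., 2018) and its explicit version GBOSE (Chowdhury et al., 2023) have regret $O(d\sqrt T\log T)$, but they compute a distance for every pair of arms. Chowdhury et al. point out that they accept a quadratic cost in exchange for the better regret. It is natural to ask how many of those pairs are needed.

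In this work we answer the question for algorithms that, like GBOSE, decide which arms to compare before seeing the contexts. Suppose that an algorithm compares $P$ pairs and inspects the winners of $M$ scores, and let $\Lambda=\min\{d,\log(N^2/P)\}$. We show that its worst-case expected regret is at least
$$\frac1{400}\,d\sqrt{\frac{T\Lambda\log T}{\log (MT)}}$$
whenever $T\ge d^5$ and $\Lambda\ge200\log(MT)$ (**Theorem 6**). The scores may be nonlinear, discontinuous and randomized, and there is no limit on computation or memory. The learner may, for instance, run GBOSE with exact centering on all the arms it has inspected.

We then give an algorithm that matches this bound up to a constant for $M\ge T$ (**Theorem 9**). As a consequence, in high dimension and with $M=T$, the guarantee of GBOSE survives a reduction of its comparisons by a factor $\exp(\Theta(\log^2T))$, and no more (**Corollary 10**). Finally, we show that expected regret $O(d\sqrt{T\log T})$ is attained either by one score on all pairs or by two successive scores on individual arms (**Proposition 11**). Thus the quadratic cost can be removed, but only by letting the comparisons depend on the current contexts.

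## 2 Preliminaries

At time $t=1,\dots,T$, arm $i\in[N]$ has a context $b_{t,i}\in\mathbb R^d$. The learner pulls an arm $a_t$ and receives
$$r_t=\mu^\top b_{t,a_t}+v(t)+\varepsilon_t ,$$
where $\mu$ is unknown and $v(t)$ is the confounder. We write
$$\text{regret}(t)=\max_i\mu^\top (b_{t,i}-b_{t,a_t}),\qquad R(T)=\sum_{t=1}^T\text{regret}(t).$$
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $T\ge3$. We work under the assumptions of Chowdhury et al. (2023).

**Assumption 1:** The environment chooses the contexts and $v(t)$ from $\mu$, its own randomness, and the past contexts, arms and rewards. It does not see the learner's random seed. The $\varepsilon_t$ are i.i.d., have mean zero, lie in $[-1,1]$, and are independent of all other sources of randomness.

**Assumption 2:** $\|\mu\|\le1$, $\|b_{t,i}\|\le1$ and $|v(t)|\le1$.

We now describe how the learner accesses the arms.

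**Definition.** Let $N\le P\le N^2$ and $M\ge1$. At each time step, a *$(P,M)$-parallel algorithm* proceeds as follows.

1. From its past observations and its seed, it chooses a finite list of *blocks* $S\subseteq[N]$ that cover $[N]$ and may overlap. An ordered pair $(i,j)$, possibly with $i=j$, is *linked* if some block contains both $i$ and $j$. At most $P$ pairs may be linked.
2. At the same time it chooses $M$ *scores*. A score assigns to each block an arbitrary measurable real function of the contexts in that block. The function may differ from block to block.
3. For each score it is shown the highest-scoring block, with all the contexts in it. Ties go to the earliest block in the list.
4. It pulls any arm, by any rule, and observes that arm's context and reward.

Nothing else about the contexts of that step is revealed, then or later.

With the single block $[N]$ we have $P=N^2$, and every algorithm is allowed. With singleton blocks we have $P=N$. This case already contains LinUCB, linear Thompson sampling, the action-centered method of Greenewald et al. (2017), and every procedure that retrieves $M$ candidates by separate scores and then re-ranks them. It also contains the method of Kim and Paik (2019) when its selection probabilities are computed from $M$ Monte Carlo draws. Intermediate values of $P$ cover sparse comparison graphs and catalogues split into shards. Throughout,
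$$\Lambda=\min\{d,\log(N^2/P)\},\qquad L=\log(MT).$$

A standard Gaussian vector $g$ of dimension at most $d$ satisfies $\mathbb Ee^{\|g\|^2/4}\le2^{d/2}$. Hence any $n$ such vectors, however dependent, satisfy
$$\mathbb P\big(\max_j\|g_j\|^2>x\big)\le n2^{d/2}e^{-x/4},\qquad \mathbb E\max_j\|g_j\|^2\le4\log\big(n2^{d/2}\big).\tag{1}$$

## 3 Related Works

The semiparametric model goes back to Greenewald et al. (2017). Krishnamurthy et al. (2018) showed that deterministic algorithms suffer linear regret in it, and they obtained $\tilde O(d\sqrt T)$ with an orthogonalized estimator. Chowdhury et al. (2023) replaced their implicit sampling distribution by a fair coin between the two most distant surviving arms. Our upper bounds use this fair coin. For fixed arms, Kim et al. (2025) obtain sharper regret, and Kim (2026) gives nearly matching bounds for best-arm identification. These results do not bound the number of comparisons that an algorithm needs.

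In the linear model with changing arms, Li et al. (2019) prove the lower bound $\Omega(d\sqrt{T\log T})$, and Zhang (2022) attains this rate. Jin (2026) determines the dependence on $N$ against adaptive environments up to logarithms. These lower bounds concern unrestricted learners, so they cannot exceed $\tilde O(d\sqrt T)$. Our construction borrows two ideas from them: contexts that grow geometrically in time come from Li et al., and an arm planted along the learner's normalized posterior error comes from Jin. Hamidi and Bayati (2020) give hard instances for linear Thompson sampling in particular. For a fixed action set, Gopalan (2026) attains $O(d\sqrt T)$ with one linear score per step. Hron et al. (2020, 2021) study exploration in systems that retrieve and then re-rank. We know of no earlier trade-off between comparisons and regret in the semiparametric model.

Counting comparisons that are planned in advance follows Valiant (1975). It is classical that a ball can hide a distant point from *linear* functionals (Brieden et al., 2001). We must hide a point from arbitrary functions, and for this we use the reverse hypercontractive inequality of Borell (1982). Motwani et al. (2007) used the forward inequality for lower bounds in similarity search.

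Our algorithms combine known ingredients. These are discounted least squares (Russac et al., 2019), quadratic bonuses (Jun et al., 2017; Oh and Lee, 2026), random projections for finding distant points (Indyk, 2003), and pair-selection rules from dueling bandits (Bengs et al., 2022; Di et al., 2024).

## 4 Proposed Method

This section first constructs a hard environment and proves the lower bound. It then presents the matching algorithm and its analysis.

### 4.1 Construction

The environment has three kinds of arms. Almost all are *fillers*, which are plainly bad. A small random set are *decoys*, which form a tight cluster around a fresh random center. One arm is *planted* in the direction of the learner's current error.

Each part has one job. The confounder cancels the reward of the cluster's center, so pulling decoys teaches the learner very little. The fillers ensure that no block contains both the planted arm and a decoy, so the large distance between them is never computed. Taken alone, the planted arm has the same distribution as a decoy, and some decoy will outscore it.

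In Sections 4.1 and 4.2 we assume
$$T\ge d^5,\qquad \Lambda\ge200L.\tag{2}$$
In particular $d\ge\Lambda\ge200$. Set
$$D=d-1,\quad \delta=e^{-3L},\quad n=\lceil e^{\Lambda/4}\rceil,\quad \eta^2=\frac{100L}{\Lambda}\le\frac12,\quad \rho=\sqrt{1-\eta^2},$$
$$W=4\eta^2d,\qquad\kappa=\frac{\log T}{8T},\qquad s_t^2=\frac{4\kappa D^2}{W}(1+\kappa)^{t-1}.$$
Since $W\ge400\log T$, $(1+\kappa)^T\le T^{1/8}$ and $n+2\le4e^{d/4}$, we have
$$s_t^2\le\frac{d^2}{800\,T^{7/8}}\le\frac1{800d^2},\qquad (n+2)2^{d/2}\le e^{3d/4}.\tag{3}$$

**Parameter and noise:** Let $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $q=0$ elsewhere. This is a $C^1$ density, and $\psi=q'/q$ has mean $0$ and second moment $\pi^2$ under it. The noise has density $q$. We take $\mu=(\theta,1/2)$, where $\theta\in\mathbb R^D$ and the variables $2\sqrt D\,\theta_i$ are independent with density $q$. Then $\|\theta\|\le1/2$. The density $f_1$ of $\theta$ satisfies $\mathbb E\|\nabla\log f_1(\theta)\|^2=4\pi^2D^2$.

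**The decoy game:** We first define an auxiliary game with no planted arm. At time $t$ the environment holds a density $f_t$ on $\mathbb R^D$, defined in (5) below. Let $m_t$ be its mean, so that $\|m_t\|\le1/2$. For $y\in\mathbb R^D$ put
$$\phi_t(y)=s_t\,(y,\,-2m_t^\top y)\in\mathbb R^d .$$
Then $\mu^\top\phi_t(y)=s_t(\theta-m_t)^\top y$ and $\|\phi_t(y)\|\le\sqrt2s_t\|y\|$.

The environment draws fresh independent variables $c_t,g_{t,1},\dots,g_{t,n}\sim\mathcal N(0,I_D)$ and positions $I_{t,1},\dots,I_{t,n}$ uniform on $[N]$. It sets $y_{t,j}=\rho c_t+\eta g_{t,j}$ and gives arm $I_{t,j}$ the decoy context $\phi_t(y_{t,j})$. If positions coincide, the smallest $j$ is used. Every other arm is a filler, with context $(0,\dots,0,-1)$. The confounder is
$$v(t)=-s_t\rho\,(\theta-m_t)^\top c_t .$$

Let $\chi_t$ be the indicator that the pulled arm is a filler. Put $x_t=-\rho c_t$ in that case, and $x_t=\eta g_{t,j}$ if the pulled arm is decoy $j$. Then
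$$r_t=-\chi_t/2+s_t(\theta-m_t)^\top x_t+\varepsilon_t,\tag{4}$$
and the environment updates
$$f_{t+1}(\vartheta)\ \propto\ f_t(\vartheta)\,q\big(r_t+\chi_t/2-s_t(\vartheta-m_t)^\top x_t\big).\tag{5}$$
The decoy game is used only in the analysis and need not obey Assumption 2. We extend the algorithm arbitrarily to inputs outside the assumed bounds.

**The real game:** For a density $f$, let $F_i(\cdot\mid\theta_{<i})$ be the conditional distribution function of coordinate $i$ given the earlier coordinates. Let $\Phi$ be the standard normal distribution function, and define the Rosenblatt (1952) map
$$U_f(\theta)_i=\Phi^{-1}\big(F_i(\theta_i\mid\theta_{<i})\big).$$
The real environment follows the rules above with one addition. It computes $u_t=U_{f_t}(\theta)$, draws one more uniform position $I_{t,0}$, and overwrites the context there with the planted context $\phi_t(u_t)$.

The environment *stops* if one of $c_t,u_t,y_{t,1},\dots,y_{t,n}$ has squared norm above $8d$, or if a planted arm was pulled at an earlier step. From that step on it sets all contexts and confounders to zero. By (3), this environment satisfies Assumptions 1 and 2. It does not depend on the algorithm, and it never sees the blocks or the scores.

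### 4.2 Proof of the Lower Bound

We first show that the planted arm is good, and then that it is not found.

**Lemma 1.** Let $\theta$ have a compactly supported $C^1$ density $f$ on $\mathbb R^D$, and let $J=\mathbb E\|\nabla\log f(\theta)\|^2$. Then $u=U_f(\theta)$ is standard Gaussian, and
$$\mathbb E\,\theta^\top u\ge \frac{D^{3/2}}{\sqrt{\pi J}}.$$

Proof. Given $\theta_{<i}$, the variable $F_i(\theta_i\mid\theta_{<i})$ is uniform. So $u_i$ is standard normal and independent of $\theta_{<i}$, and therefore of $u_{<i}$.

Fix $\theta_{<i}$. Let $h$ be the conditional density of $\theta_i$, and let $h_{\max}$ be its maximum. Both $u_i$ and $\theta_i-F_i(\theta_i\mid\theta_{<i})/h_{\max}$ are nondecreasing functions of $\theta_i$, so their covariance is nonnegative. Hence
$$\mathbb E[\theta_iu_i\mid\theta_{<i}]\ge\frac{\mathbb E[u_i\Phi(u_i)]}{h_{\max}}=\frac1{2\sqrt\pi\,h_{\max}}.$$
Since $h$ has compact support,
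$$2h_{\max}\le\int|h'|\le\mathbb E\big[\,|\partial_i\log f(\theta)|\ \big|\ \theta_{<i}\big].$$
Jensen's inequality now gives $\mathbb E\theta_iu_i\ge(\pi J_i)^{-1/2}$, where $J_i=\mathbb E(\partial_i\log f(\theta))^2$. Summing over $i$ and using the convexity of $x^{-1/2}$ proves the claim. ∎

In the decoy game, let $\mathcal G_t$ be generated by the learner's seed and by $c_\tau$, $(g_{\tau,j},I_{\tau,j})_{j\in[n]}$ and $r_\tau$ for $\tau\le t$. It contains everything the learner knows after step $t$.

The pulled arm, $\chi_t$ and $x_t$ are determined by $\mathcal G_{t-1}$ and the fresh draws of step $t$. By (4), (5) and induction, $f_t$ is therefore the conditional density of $\theta$ given $\mathcal G_{t-1}$. We define $u_t=U_{f_t}(\theta)$ in this game too, although it is not offered. By **Lemma 1**, it is standard Gaussian given $\mathcal G_{t-1}$. Put
$$\Delta_t=\mu^\top\big(\phi_t(u_t)-b_{t,a_t}\big),\qquad R^*=d\sqrt{T\Lambda\log T/L}.$$

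**Lemma 2.** In the decoy game, $\sum_{t=1}^T\mathbb E\Delta_t\ge R^*/320$, and $\mathbb E\Delta_t^2\le1$ for every $t$.

Proof. Let $F=\sum_t\mathbb E\chi_t$. Given $\mathcal G_{t-1}$, the vector $\theta-m_t$ has mean zero and is independent of the fresh draws, and $u_t$ has mean zero. Thus
$$\mathbb E\Delta_t=s_t\,\mathbb E\,\theta^\top u_t+\mathbb E\chi_t/2 .\tag{6}$$

We next bound the information that the learner collects. By (1) and (3), $\mathbb E\max_j\|g_{t,j}\|^2\le3d$. The inequality $z_+\le4e^{z/4}$ gives $\mathbb E(\|c_t\|^2-2d)_+\le4(2/e)^{d/2}\le1$. Therefore
$$\mathbb E\|x_t\|^2\le3\eta^2d+1+2d\,\mathbb E\chi_t\le W+2d\,\mathbb E\chi_t .$$
From (4) and (5),
$$\nabla\log f_t(\theta)=\nabla\log f_1(\theta)-\sum_{\tau<t}s_\tau x_\tau\psi(\varepsilon_\tau).$$
The terms are orthogonal, because $\psi(\varepsilon_\tau)$ has mean zero and is independent of $\theta$, of $x_\tau$ and of the past. Since $s_t$ is increasing,
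$$\mathbb E\|\nabla\log f_t(\theta)\|^2\le\pi^2\Big(4D^2+W\sum_{\tau<t}s_\tau^2+2dFs_t^2\Big)=\pi^2s_t^2\Big(\frac W\kappa+2dF\Big).$$

Let $Q=LT/(\Lambda\log T)$, so that $W/\kappa=3200\,dQ$ and $R^*=dT/\sqrt Q$. We apply **Lemma 1** given $\mathcal G_{t-1}$, then Jensen's inequality, and substitute into (6):
$$\sum_t\mathbb E\Delta_t\ge\frac{TD^{3/2}}{\pi^{3/2}\sqrt{3200\,dQ+2dF}}+\frac F2 .$$
If $F\le Q$, the first term is at least $R^*/320$, because $d\ge200$. If $F>Q$, the second term is at least $R^*/2$, because (2) gives $Q\ge T/d\ge d^{3/2}\sqrt T\ge R^*$.

Finally, $|\Delta_t|\le\frac12+2s_t\max\{\|u_t\|,\|y_{t,1}\|,\dots,\|y_{t,n}\|\}$. The bound on $\mathbb E\Delta_t^2$ follows from (1) and (3). ∎

To hide the planted arm we use the following published result.

**Lemma 3.** (Gaussian reverse hypercontractivity, Borell, 1982; see Mossel et al., 2006, for the two-function form.) Let $c,g$ be independent standard Gaussian vectors, let $0<\rho<1$, and let $y=\rho c+\sqrt{1-\rho^2}\,g$. For all measurable $h_1,h_2\ge0$ and $a=1-\rho$,
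$$\mathbb E[h_1(c)h_2(y)]\ge\big(\mathbb Eh_1(c)^a\big)^{1/a}\big(\mathbb Eh_2(y)^a\big)^{1/a}.$$

In our setting $1-\rho\ge\eta^2/2$. So if $h_1,h_2$ take values in $[0,1]$ and have means at least $\delta$, then
$$\mathbb E[h_1(c)h_2(y)]\ge\delta^{4/\eta^2}=e^{-0.12\Lambda}.\tag{7}$$

The next lemma says that the cluster, however tight, almost always contains a point that ranks at least as high as an independent point. We order $\mathbb R\times\mathbb Z$ lexicographically.

**Lemma 4.** Let $\mathrm{key}:[N]\times\mathbb R^D\to\mathbb R\times\mathbb Z$ be measurable. Let $u,c,g_1,\dots,g_n$ be standard Gaussian and $I_0,\dots,I_n$ uniform on $[N]$, all independent. Put $y_j=\rho c+\eta g_j$. Then
$$\mathbb P\Big(\mathrm{key}(I_0,u)>\max_{j\in[n]}\mathrm{key}(I_j,y_j)\Big)\le3\delta.$$

Proof. Write $Z=\mathrm{key}(I_0,u)$ and $\bar F(z)=\mathbb P(Z\ge z)$. As for any $p$-value, $\mathbb P(\bar F(Z)<\delta)\le\delta$. Since $Z$ is independent of the other keys, it suffices to fix $z$ with $\bar F(z)\ge\delta$ and show that all the other keys lie below $z$ with probability at most $2\delta$.

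Let $h(y)=\mathbb P(\mathrm{key}(I_1,y)\ge z)$ and $H(c)=\mathbb E[h(y_1)\mid c]$. Since $y_1$ is standard Gaussian, $\mathbb Eh(y_1)=\bar F(z)\ge\delta$. Let $\mathcal B=\{c:H(c)<e^{-0.12\Lambda}\}$. Then $\mathbb E[1_{\mathcal B}(c)h(y_1)]<e^{-0.12\Lambda}$, so (7) forces $\mathbb P(c\in\mathcal B)<\delta$.

Given $c\notin\mathcal B$, the $n$ keys are independent, and each is at least $z$ with probability $H(c)$. They all lie below $z$ with probability at most
$$\exp(-ne^{-0.12\Lambda})\le\exp(-e^{0.13\Lambda})\le\delta. \qquad∎$$

**Proposition 5.** Run a $(P,M)$-parallel algorithm in both games with the same $\theta$, seed, noise and fresh draws. There is an event $\mathcal E$ of probability at least $1-6/T^2$ on which the real environment never stops and the algorithm has the same observations and actions in both games.

Proof. Consider step $t$ of the decoy game. Its blocks, its scores and $\phi_t$ are determined by $\mathcal G_{t-1}$. For a given score, define the *rank* of a block as the pair (score value, minus its position in the list). The block of highest rank wins, and different blocks have different ranks. Let $\mathrm{key}(i,y)$ be the highest rank of a block containing $i$ when arm $i$ has context $\phi_t(y)$ and all other arms are fillers.

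We define four bad events using only the decoy game and the independent position $I_{t,0}$.

(i) One of $c_t,u_t,y_{t,1},\dots,y_{t,n}$ has squared norm above $8d$. By (1) and (3), this has probability at most $e^{-d}\le\delta$.

(ii) Two of the positions $I_{t,0},\dots,I_{t,n}$ are linked, which includes being equal. This has probability at most $n^2P/N^2\le4e^{-\Lambda/2}\le\delta$.

(iii) The position $I_{t,0}$ lies in a winning block or is the pulled arm. A block has at most $\sqrt P$ arms, so this has probability at most $(M+1)\sqrt P/N\le(M+1)e^{-\Lambda/2}\le\delta$.

(iv) For some score, $\mathrm{key}(I_{t,0},u_t)>\max_{j\in[n]}\mathrm{key}(I_{t,j},y_{t,j})$. By **Lemma 4**, applied given $\mathcal G_{t-1}$, this has probability at most $3M\delta$.

Let $\mathcal E$ be the event that none of these occurs at any step. Then $\mathbb P(\mathcal E^c)\le6MT\delta\le6/T^2$.

On $\mathcal E$ we argue by induction. Suppose the games agree before step $t$. Then they use the same blocks, scores and $f_t$. The real environment does not stop, because (i) fails and no planted arm has been pulled. The contexts in the two games differ only at $I_{t,0}$.

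Because (ii) fails, each block contains at most one arm that is not a filler. The keys in (iv) are therefore actual ranks in the real game. Because (iv) fails, every block containing $I_{t,0}$ is outranked there, under every score, by a block containing a decoy. Because (iii) fails, no block containing $I_{t,0}$ wins in the decoy game either.

All other blocks have the same contents and ranks in both games. So the algorithm sees the same winners and pulls the same arm. This arm is not $I_{t,0}$, and the reward is the same. ∎

**Theorem 6:** Suppose that $T\ge d^5$ and $\Lambda\ge200\log(MT)$. For every $(P,M)$-parallel algorithm there are a parameter $\mu$ and an environment satisfying Assumptions 1 and 2 such that
$$\mathbb E R(T)\ge\frac1{400}\,d\sqrt{\frac{T\Lambda\log T}{\log(MT)}}.$$

Proof. Regret is always nonnegative. On $\mathcal E$ the planted arm is available at every step, so $\text{regret}(t)\ge\Delta_t$. By **Lemma 2**, **Proposition 5** and the Cauchy–Schwarz inequality,
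$$\mathbb ER(T)\ge\sum_t\mathbb E\Delta_t-\sum_t\sqrt{\mathbb P(\mathcal E^c)\,\mathbb E\Delta_t^2}\ \ge\ \frac{R^*}{320}-\sqrt6\ \ge\ \frac{R^*}{400}.$$
The last step uses $R^*\ge d\sqrt T\ge200^{7/2}$. This expectation averages over $\theta$, so the bound holds for some fixed $\mu$. ∎

### 4.3 Algorithm

As in GBOSE, our algorithms select two arms $k_t,l_t$, pull one of them by a fair coin, and regress the reward on the centered context
$$X_t=b_{t,a_t}-\tfrac12(b_{t,k_t}+b_{t,l_t}).$$
We discount old data by $\alpha=1-(\log T)/T$, although $\mu$ does not change. This saves a factor $\sqrt{\log T}$. The estimator is
$$B_t=I+\sum_{\tau<t}\alpha^{t-\tau}X_\tau X_\tau^\top,\qquad\hat\mu_t=B_t^{-1}\sum_{\tau<t}\alpha^{t-\tau}X_\tau r_\tau .\tag{8}$$
We abbreviate $\|z\|_t=\|z\|_{B_t^{-1}}$ and $w_t=\|\hat\mu_t-\mu\|_{B_t}$.

Assume $M\ge(\lceil\log_2T\rceil+2)^2$ and let $m=\lfloor\sqrt M\rfloor\ge4$. Define
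$$\lambda=\Phi^{-1}(1-1/m),\quad K^2=4\big(\Lambda+\log(8m)\big),\quad A=\frac{K^2}{\lambda^2},\quad\Gamma=\sqrt{\frac T{A\log T}}.$$
Since $\lambda^2=\Theta(\log m)$ and $\lambda^2\le2\log m$, we have $1\le A=O(1+\Lambda/\log M)$.

> **Algorithm 1: Sharded pair sampling**
>
> Split $[N]$ into blocks of $\lfloor P/N\rfloor$ arms, the last one possibly smaller. For $t=1,\dots,T$:
>
> 1. Draw independent $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$.
> 2. Each block has two *nominees*. The first, $i$, maximizes $\hat\mu_t^\top b$ over the block. The second maximizes $\hat\mu_t^\top b+2\Gamma\|b-b_{t,i}\|_t^2$ over the block.
> 3. Score each block by the value of $\hat\mu_t^\top b$ at its first nominee. Let $k_t$ be the first nominee of the winner.
> 4. For each $j\in[m]$ and $h=0,\dots,\lceil\log_2T\rceil$, put $\sigma_h=40\Gamma2^{-h}/\lambda$. Score each block by the larger value of $(\hat\mu_t+\sigma_hB_t^{-1/2}\xi_j)^\top b$ at its two nominees.
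> 5. Among the nominees of all winning blocks, let $l_t$ maximize $\hat\mu_t^\top b+40A\Gamma\|b-b_{t,k_t}\|_t^2$.
> 6. Pull $k_t$ or $l_t$ with probability $1/2$ each, and update (8).

The scores in lines 3 and 4 are fixed before any winner is seen, and each depends only on the block it is applied to. There are $1+m(\lceil\log_2T\rceil+1)\le M$ of them, and at most $N\lfloor P/N\rfloor\le P$ pairs are linked. Thus Algorithm 1 is $(P,M)$-parallel. It has at most $8N^2/P$ nominees.

### 4.4 Proof of the Upper Bound

We use the following inequality repeatedly. For every $z$ and every $\Gamma>0$,
$$|(\mu-\hat\mu_t)^\top z|\le w_t\|z\|_t\le\Gamma\|z\|_t^2+\frac{w_t^2}{4\Gamma}.\tag{9}$$

**Lemma 7.** However the pairs are selected, the fair coin and the estimator (8) give
$$\sum_{t=1}^T\|b_{t,l_t}-b_{t,k_t}\|_t^2\le32d\log T,\qquad\sum_{t=1}^T\mathbb Ew_t^2\le146\,dT.$$

Proof. Let $V_t=B_t+X_tX_t^\top$, so that $B_{t+1}=\alpha V_t+(1-\alpha)I\succeq\alpha V_t$. Since $\|X_t\|_t\le1$,
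$$\|X_t\|_t^2\le2\log\frac{\det V_t}{\det B_t}\le2\log\frac{\det B_{t+1}}{\det B_t}+2d\log\frac1\alpha .$$
We have $\det B_{T+1}\le(1+T)^d$ and $\log(1/\alpha)\le2(\log T)/T$. Hence $\sum_t\|X_t\|_t^2\le8d\log T$. This proves the first claim, because $b_{t,l_t}-b_{t,k_t}=\pm2X_t$.

Write $r_t=\mu^\top X_t+\zeta_t$, where $\zeta_t=\frac12\mu^\top(b_{t,k_t}+b_{t,l_t})+v(t)+\varepsilon_t$ satisfies $|\zeta_t|\le3$. Let $Y_t=\sum_{\tau<t}\alpha^{t-\tau}X_\tau\zeta_\tau$. Then $\hat\mu_t-\mu=B_t^{-1}(Y_t-\mu)$, so $w_t^2\le2\|Y_t\|_t^2+2$.

The coin sets the sign of $X_t$ and is independent of the pair, $Y_t$, $V_t$ and $\zeta_t$. The cross term below therefore has mean zero:
$$\mathbb E\|Y_{t+1}\|_{t+1}^2\le\alpha\,\mathbb E\|Y_t+X_t\zeta_t\|^2_{V_t^{-1}}\le\alpha\,\mathbb E\|Y_t\|_t^2+9\,\mathbb E\|X_t\|_t^2 .$$
Summing and using $Y_1=0$ gives $(1-\alpha)\sum_t\mathbb E\|Y_t\|_t^2\le72d\log T$. Thus $\sum_t\mathbb E\|Y_t\|_t^2\le72dT$, and the second claim follows. ∎

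Now fix a step of Algorithm 1, and condition on the past and on the current contexts. The nominees and $k_t$ are then fixed, while the $\xi_j$ remain independent Gaussians. Put $z_i=b_{t,i}-b_{t,k_t}$, and write $l=l_t$ and $*$ for an optimal arm. By line 3, $\hat\mu_t^\top z_i\le0$ for every arm $i$. Define
$$G=\hat\mu_t^\top z_l+40A\Gamma\|z_l\|_t^2 .$$
Since $k_t$ is a candidate in line 5,
$$0\le G\le40A\Gamma\|z_l\|_t^2 .\tag{10}$$

**Lemma 8.** With the expectation taken over $\xi_1,\dots,\xi_m$,
$$\hat\mu_t^\top z_*+\Gamma\|z_*\|_t^2\le2\,\mathbb EG+10/T .$$

Proof. Let $i$ and $i'$ be the first and second nominees of the block containing $*$. By the choice of $i'$,
$$\begin{aligned}\hat\mu_t^\top z_*+\Gamma\|z_*\|_t^2&\le\hat\mu_t^\top z_*+2\Gamma\|z_*-z_i\|_t^2+2\Gamma\|z_i\|_t^2\\&\le\hat\mu_t^\top z_{i'}+2\Gamma\|z_{i'}-z_i\|_t^2+2\Gamma\|z_i\|_t^2 .\end{aligned}$$
Let $z$ be whichever of $z_i,z_{i'}$ is longer in $\|\cdot\|_t$, and put $H=10\Gamma\|z\|_t^2$. Since $\hat\mu_t^\top z_{i'}\le\hat\mu_t^\top z_i$, the last line is at most $\hat\mu_t^\top z+H$. If $\|z\|_t<1/T$, this is at most $10\Gamma/T^2\le10/T$ and we are done.

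Otherwise, choose $h$ from line 4 with $2^{-h}\le\|z\|_t\le2^{1-h}$. Then
$$20\Gamma\|z\|_t\le\sigma_h\lambda\le40\Gamma\|z\|_t .$$
Consider the following two events.

(a) Some $j$ satisfies $\xi_j^\top B_t^{-1/2}z\ge\lambda\|z\|_t$. This fails with probability $(1-1/m)^m\le1/e$.

(b) Every $j$ and every nominee $a$ satisfy $\xi_j^\top B_t^{-1/2}z_a\le K\|z_a\|_t$. If $\Lambda=\log(N^2/P)$, this fails with probability at most $8me^{\Lambda}e^{-K^2/2}\le1/8$. If $\Lambda=d$, it fails with probability at most $\mathbb P(\max_j\|\xi_j\|>K)\le1/8$, by (1).

Both events hold with probability at least $1/2$. In that case, take $j$ from (a), and let $a$ be the nominee that attains the winning score for $(j,h)$. Then
$$\begin{aligned}\hat\mu_t^\top z+2H&\le\hat\mu_t^\top z_a+\sigma_hK\|z_a\|_t\\&\le\hat\mu_t^\top z_a+H+\frac{\sigma_h^2K^2}{4H}\|z_a\|_t^2\\&\le H+\hat\mu_t^\top z_a+40A\Gamma\|z_a\|_t^2\ \le\ H+G .\end{aligned}$$
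So $G\ge\hat\mu_t^\top z+H$ with probability at least $1/2$. Since $G\ge0$ always, the lemma follows. ∎

**Theorem 9:** Let $M\ge(\lceil\log_2T\rceil+2)^2$. Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb ER(T)=O\left(d\sqrt{T\log T\,\Big(1+\frac{\Lambda}{\log M}\Big)}\right).$$

Proof. Averaged over the coin, the regret of a step is $\mu^\top z_*-\frac12\mu^\top z_l$. By (9), **Lemma 8** and (10),
$$\mu^\top z_*\le80A\Gamma\,\mathbb E\|z_l\|_t^2+\frac{w_t^2}{4\Gamma}+\frac{10}T .$$
By (9) and $G\ge0$, we also have $-\mu^\top z_l\le41A\Gamma\|z_l\|_t^2+w_t^2/(4\Gamma)$. Taking full expectations,
$$\mathbb E\,\text{regret}(t)\le101A\Gamma\,\mathbb E\|b_{t,l_t}-b_{t,k_t}\|_t^2+\frac{\mathbb Ew_t^2}{\Gamma}+\frac{10}T.\tag{11}$$
By **Lemma 7**, the sum over $t$ is $O(A\Gamma d\log T+dT/\Gamma)=O(d\sqrt{AT\log T})$. ∎

**Corollary 10.** Let $T\ge d^5$.

(a) If $M\ge T$ and $\Lambda\ge400\log M$, the minimax expected regret of $(P,M)$-parallel algorithms is
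$$\Theta\Big(d\sqrt{T\Lambda\log T/\log M}\Big).$$
For example, if $M=T=d^5$, $N\ge e^d$, $P\le N^{1.99}$ and $d$ is large, it is $\Theta(d^{3/2}\sqrt T)$.

(b) For every $C$ there is a $C'$ with the following property. If $d>C'\log^2T$, then every $(P,T)$-parallel algorithm with worst-case expected regret at most $Cd\sqrt T\log T$ has $P\ge N^2e^{-C'\log^2T}$. Conversely, for large $T$, regret $O(d\sqrt T\log T)$ is attainable whenever $P\ge N^2e^{-\log^2T}$.

Proof. In (a) we have $\log M\le L\le2\log M$, so **Theorems 6** and **9** both apply and agree up to a constant. In (b) we have $L=2\log T$. Either $\Lambda<400\log T$, or **Theorem 6** gives $\Lambda\le2(400C)^2\log^2T$. For a suitable $C'$, both cases give $\Lambda\le C'\log^2T<d$, and hence $\Lambda=\log(N^2/P)$. The converse follows from **Theorem 9**. ∎

It remains to see which conditions are responsible for the loss. If $v\equiv0$, then OFUL is an $(N,1)$-parallel algorithm with expected regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). So the confounder is necessary for the $d^{3/2}$ rate. The next result shows that the limit on pairs and the advance planning are necessary too.

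**Proposition 11.** Let $\Gamma=\sqrt{T/\log T}$. With the fair coin and the estimator (8), each of the following rules has $\mathbb ER(T)=O(d\sqrt{T\log T})$ under Assumptions 1 and 2.

(a) *One score on all pairs.* Let $(k_t,l_t)$ maximize $\Psi(i,j)=\hat\mu_t^\top(b_{t,i}+b_{t,j})+\Gamma\|b_{t,i}-b_{t,j}\|_t^2$ over $i,j\in[N]$.

(b) *Two successive scores on individual arms.* Let $k_t$ maximize $\hat\mu_t^\top b_{t,i}$. Then let $l_t$ maximize $\hat\mu_t^\top b_{t,i}+\Gamma\|b_{t,i}-b_{t,k_t}\|_t^2$.

Proof. We drop the subscript $t$ on arms and contexts. For (a), inequality (9) gives
$$\begin{aligned}\mu^\top(2b_*-b_k-b_l)&\le\Psi(*,k)+\Psi(*,l)-2\hat\mu_t^\top(b_k+b_l)+\frac{w_t^2}{2\Gamma}\\&\le2\Gamma\|b_l-b_k\|_t^2+\frac{w_t^2}{2\Gamma}.\end{aligned}$$
For (b), put $z_i=b_i-b_k$. The choices of $k$ and $l$ give $-\Gamma\|z_l\|_t^2\le\hat\mu_t^\top z_l\le0$. Together with (9) and the choice of $l$, this yields
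$$\mu^\top z_*\le\Gamma\|z_l\|_t^2+\frac{w_t^2}{4\Gamma},\qquad-\mu^\top z_l\le2\Gamma\|z_l\|_t^2+\frac{w_t^2}{4\Gamma}.$$
In both cases (11) holds with $A=1$, and **Lemma 7** completes the proof. ∎

## 5 Conclusion

We determined how regret in semiparametric bandits depends on the number of comparisons planned in advance. In this model the $N^2$ comparisons of GBOSE are nearly all needed for its regret, and $N^{1.99}$ of them can be no better than scoring each arm alone. One further score, chosen after the first winner is seen, removes the loss with only $2N$ evaluations.

The lower bound has limits. It is a bound on access to the arms rather than on running time, and it needs an adaptive environment. It does not cover learners that can revisit old contexts or that receive exact selection probabilities over all arms. The loss reaches order $\sqrt d$, up to logarithms, only with exponentially many arms, and Theorem 9 shows that this cannot be avoided. For $(\lceil\log_2T\rceil+2)^2\le M<T$, our two bounds differ by a factor $O(\sqrt{\log T/\log M})$, which we have not closed.

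## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Bengs, V., Saha, A., and Hüllermeier, E. (2022). Stochastic contextual dueling bandits under linear stochastic transitivity models. *ICML*.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48.

Chowdhury, M., Ismayilzada, E., Sayem, K., and Kim, G.-S. (2023). GBOSE: Generalized bandit orthogonalized semiparametric estimation. arXiv:2301.08781.

Di, Q., Jin, T., Wu, Y., Zhao, H., Farnoud, F., and Gu, Q. (2024). Variance-aware regret bounds for stochastic contextual dueling bandits. *ICLR*.

Gopalan, A. (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.

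Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.

Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Hron, J., Krauth, K., Jordan, M. I., and Kilbertus, N. (2020). Exploration in two-stage recommender systems. arXiv:2009.08956.

Hron, J., Krauth, K., Jordan, M. I., and Kilbertus, N. (2021). On component interactions in two-stage recommender systems. arXiv:2106.14979.

Indyk, P. (2003). Better algorithms for high-dimensional proximity problems via asymmetric embeddings. *SODA*.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Jun, K.-S., Bhargava, A., Nowak, R., and Willett, R. (2017). Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.

Kim, G.-S. and Paik, M. C. (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*.

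Kim, S.-J. (2026). Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969.

Kim, S.-J., Kim, G.-S., and Oh, M. (2025). Experimental design for semiparametric bandits. arXiv:2506.13390.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.

Mossel, E., O'Donnell, R., Regev, O., Steif, J., and Sudakov, B. (2006). Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154.

Motwani, R., Naor, A., and Panigrahy, R. (2007). Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21.

Oh, M. and Lee, H. (2026). Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23.

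Russac, Y., Vernade, C., and Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.

Valiant, L. G. (1975). Parallelism in comparison problems. *SIAM Journal on Computing*, 4.

Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4.
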